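# A Sharp Threshold for Deflation in Over-parametrized Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Ren, Wang and Zhou (2021) proved that a modified gradient flow fits an orthogonal tensor by deflation, from the largest component to the smallest. They left the non-orthogonal case open. We determine how far this order survives for plain gradient flow from vanishing initialization. For fourth-order tensors of fixed rank, condition number $\kappa$ and coherence $\rho\to0$, the threshold is $\kappa\rho^2=4/27$. Below it, a wide model follows deflation. Above it, the flow can skip a larger component and fit smaller ones first, however wide the model is, and we identify exactly which components are skipped. We also prove that large parallel components split, as Ge et al. observed numerically, and we compute when. Splitting can fit the small components in any prescribed order, on tensors arbitrarily close to orthogonal.

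## 1 Introduction

Over-parametrized models trained from a small initialization tend to learn one feature at a time. For matrix factorization this is described by greedy low-rank learning, or GLRL (Li, Luo and Lyu, 2021), which always adds the direction best correlated with the residual. Ge et al. (2021) studied the same question for tensors. They fit

$$T^*=\sum_{i=1}^r a_iu_i^{\otimes4}\qquad\text{by}\qquad T=\sum_{j=1}^m\frac{w_j^{\otimes4}}{\|w_j\|^2},$$

where the $u_i$ are unit vectors and $a_1\ge\dots\ge a_r>0$. For orthonormal $u_i$, they proved that gradient flow with a small regularizer and periodic re-initialization fits the larger components first.

They also ran plain gradient descent on a non-orthogonal tensor, with initial norms as small as $10^{-100}$. It left the greedy trajectory, and two large parallel components moved apart. They posed the analysis of this behavior as an open problem.

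One might expect the greedy picture to hold at least when the coherence $\rho=\max_{i\ne k}|\langle u_i,u_k\rangle|$ is small. It does not. Take $T^*=e_1^{\otimes4}+2\rho^2u^{\otimes4}+\rho^2e_3^{\otimes4}$, a wide model, and initial norms $\delta\to0$. With $\ell=\log(1/\delta)$, the fitting times to leading order in $\rho$ are as follows.

| | $e_1$ | $u$ | $e_3$ |
|---|---|---|---|
| $u=e_2$ | $\ell/2$ | $\ell/(4\rho^2)$ | $\ell/(2\rho^2)$ |
| $u=\rho e_1+\sqrt{1-\rho^2}\,e_2$ | $\ell/2$ | not before $\ell/(12\rho^4)$ | $\ell/(2\rho^2)$ |

In this paper we find the exact boundary. Call $u_i$ *eclipsed* if $a_k\langle u_k,u_i\rangle^2>\frac4{27}a_i$ for some $k\ne i$, and let $\kappa=a_1/a_r$.

- **The threshold.** Suppose $\rho$ is small and $\kappa\rho^2$ is bounded. The flow fits the non-eclipsed components in decreasing order, and delays every eclipsed one by a factor $\Omega(\rho^{-2})$ (Theorem 1). So deflation extends to $\kappa\rho^2<4/27$, with no regularizer or re-initialization, and the constant cannot be raised. The failure also occurs for random components.
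- **Splitting.** On an open set of decompositions, at every width, all components become large and parallel and then move apart. We find the time of this split up to an additive constant (Theorem 2). It matches the delay in Theorem 1.
- **Arbitrary order.** For orthogonal sums of correlated pairs we determine the whole sequence of plateaus (Theorem 3). With the weights held fixed, small correlations make the flow fit the smaller half of the components in any order we choose.

### 1.1 Our approach and technique

While the model is small, each component climbs the function $T^*(v^{\otimes4})$ on the sphere. Near $u_i$, its correlation $x$ with a much heavier $u_k$ roughly obeys

$$\dot x/4=a_i(\langle u_i,u_k\rangle-x)+a_kx^3 .$$

This cubic loses its stable zero exactly when $u_k$ eclipses $u_i$. Every component then drifts away from $u_i$ before $u_k$ is fitted. The difficulty is to control the later dynamics, when large components interact and the flow rests near an unstable saddle.

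**Mass times diameter.** The local stability argument of Ge et al. relies on a regularizer. Without it, fitted clusters are unstable in our setting, so we measure the instability. A positive residual increases a cluster's mass and shrinks its diameter at the same rate. The product of the two therefore changes only through a much smaller curvature term. This product starts at order $\delta^2$, and it also bounds the force between members of the cluster.

**Convergence after a split.** The flow leaves a saddle along a special curve, so results for generic starting points do not say where it goes. In a plane we construct a potential that increases at a fixed rate until the residual is small. It needs only three distinct components.

### 1.2 Related works

**Incremental learning.** Razin et al. (2021) analyze the first step of tensor factorization. Later analyses of the full trajectory concern orthogonal or diagonal targets (Ren et al., 2025; Zhou et al., 2026; Yarotsky et al., 2026). In particular, Ren et al. obtain deflation without re-initialization at large condition number. Theorem 1 shows how much non-orthogonality deflation tolerates as the initialization vanishes. In the general framework of Kunin et al. (2025), each plateau ends when a small neuron grows. On the plateau of Theorem 2 there is no small neuron.

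**Early alignment and the power method.** Small initializations align neurons with a few directions (Maennel et al., 2018), which can prevent ReLU networks from fitting the data (Boursier and Flammarion, 2025). Sharan and Valiant (2017) and Sanjabi et al. (2019) give sufficient conditions for tensor recovery involving both the coherence and the ratio of weights. The former also discuss how heavy components attract the iterates. Şimşek et al. (2025) find a sharp transition for equal weights on an equiangular frame, under a loss in which neurons do not interact. Our threshold concerns unequal weights and the interacting dynamics.

**Splitting.** The matrix that governs the stability of a duplicated neuron goes back to Fukumizu and Amari (2000), and Liu et al. (2019) use it to grow networks. The closest dynamical result we know is by Li, Li, Wu and Wang (2026). They prove collapse followed by splitting for two ReLU neurons fitting two teachers of equal weight. We treat arbitrarily wide models, find the exact constant in the splitting time, and follow several successive splits.

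### 1.3 Outline

Section 2 gives the setup. Section 3 discusses the greedy procedures and the early dynamics, and Section 4 constructs our examples. Section 5 states the main theorems and the lemmas behind them. Section 6 discusses limitations. The proofs are in the appendix.

## 2 Preliminaries

**Notations.** For a symmetric tensor $R$ and a unit vector $v$, write $R(v)=R(v^{\otimes4})$ and $P_v=I-vv^\top$. Gradients and Hessians are taken on the sphere. For a unit vector $z\perp v$,

$$\nabla R(v)=4P_vR(v^{\otimes3},I),\qquad \nabla^2R(v)[z,z]=12R(v,v,z,z)-4R(v).\tag{1}$$

We put $f(v)=T^*(v)$, $\rho_{ik}=\langle u_i,u_k\rangle$ and $x_k=\langle u_k,v\rangle$. The derivative of a maximum means its upper right derivative.

**Problem setup.** We run gradient flow in $\mathbb R^d$ on $\mathcal L=\frac12\|T-T^*\|_F^2+\frac\lambda2\sum_j\|w_j\|^2$, with $\lambda=0$ unless stated otherwise. Component $j$ has *mass* $\mu_j=\|w_j\|^2$ and direction $v_j=w_j/\|w_j\|$. With residual $R=T^*-T$,

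$$\dot\mu_j=(4R(v_j)-2\lambda)\mu_j,\qquad \dot v_j=\nabla R(v_j).\tag{2}$$

The sign of $w_j$ is irrelevant and we flip it freely. The total mass stays bounded, because it equals $\langle T,I\otimes I\rangle$ and the loss decreases.

The initial directions are independent and uniform, and $\mu_j(0)=\delta^2$. We fix the tensor, the width and these directions, and then let $\delta\to0$. How small $\delta$ must be may depend on all of them. Throughout, $\ell=\log(1/\delta)$.

**Definition 1.** Let $\chi_i=\max_{k\ne i}a_k\rho_{ik}^2/a_i$. Index $i$ is *eclipsed* if $\chi_i>4/27$, and *visible* otherwise. Let $V$ be the set of visible indices, and put

$$\sigma=\max_{i\in V,\ h\notin V}a_h\rho_{ih}^2,$$

with $\sigma=0$ if $V=[r]$.

**Assumption 1.** Fix $r\ge2$, $K\ge1$ and $\eta\in(0,0.1)$. For some $\rho>0$ that is small enough in terms of $r,K,\eta$,

$$|\rho_{ik}|\le\rho\ \ (i\ne k),\qquad 1=a_1\ge\dots\ge a_r\ge\rho^2/K,\qquad |\chi_i-4/27|\ge\eta\ \ (i\in[r]).$$

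We call the weights *separated* if also $a_{i+1}\le(1-\eta)a_i$ for all $i$.

Under Assumption 1, constants depend only on $r,K,\eta$, and in particular not on $d$ or $m$. If $k$ eclipses $h$, then $a_k>4/(27K)$, so $k$ is visible. Also $\rho^2\ge\rho_{hk}^2>4a_h/27$. Hence, when some index is eclipsed,

$$a_h<7\rho^2\quad(h\notin V),\qquad \sigma=\Theta(\rho^4).\tag{3}$$

## 3 Greedy procedures and tensor power dynamics

**Greedy procedures.** Deflation and GLRL both start from $T=0$ and repeatedly find a unit vector $v$ maximizing $R(v)$. Deflation adds $R(v)v^{\otimes4}$ to $T$. GLRL adds a component of small mass in direction $v$ and runs gradient flow to convergence. Eclipses affect neither procedure. (See Mu et al. (2015) for a related robustness result on deflation.)

**Proposition 1.** *Under Assumption 1 with separated weights, for each $k\le r$, the $k$-th iterate of either procedure is within $O(\rho^3)$ of $\sum_{i\le k}a_iu_i^{\otimes4}$ in Frobenius norm.*

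We call these tensors, for $0\le k\le r$, the *greedy iterates*. Errors of size $O(\rho^3)=O(\rho a_r)$ are negligible compared with every weight.

**Tensor power dynamics.** Let $\varphi_t$ be the flow of $\dot v=\nabla f(v)$. Call $v$ a *peak* if $f(v)>0$, $\nabla f(v)=0$ and $\nabla^2f(v)\preceq0$. We use two standard facts.

**(F1)** For almost every $v$, $\varphi_t(v)$ converges to a peak. Indeed, analytic gradient trajectories on a compact manifold converge (Łojasiewicz, 1984). The starting points whose limit has a positive Hessian eigenvalue form a null set (Lee et al., 2019, applied to the diffeomorphism $\varphi_1$). Finally, $f>0$ almost everywhere and $f$ increases along the flow.

**(F2)** As $\delta\to0$, uniformly on bounded time intervals, $v_j(t)\to\varphi_t(v_j(0))$ and $\mu_j(t)/\delta^2$ tends to a positive limit. This is continuous dependence in (2), written in the variables $(\mu_j/\delta^2,v_j)$.

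At a peak put $\beta_k=a_kx_k^2/f(v)$ and $H=\sum_k\beta_ku_ku_k^\top$. By (1),

$$Hv=v,\qquad H\preceq\tfrac13I\ \text{ on }v^\perp.\tag{4}$$

The function $g(\beta)=\beta(1-\beta)^2$ has maximum $4/27$ on $[0,1]$, attained at $1/3$. Choose $\beta_0\in(0,1/3)$ with $g(\beta_0)=4/27-\eta/2$. For $i\in V$ define the *trap*

$$B_i=\Big\{v:\ \angle(v,u_i)\le\frac{20r\rho^3}{a_i},\quad |x_k|\le p_{ik}\ \ \forall k\ne i\Big\},\qquad p_{ik}=\min\Big\{2\rho,\sqrt{\beta_0a_i/a_k}\Big\}.$$

**Lemma 1.** *Under Assumption 1, every peak lies in the interior of $\pm B_i$ for some $i\in V$.*

## 4 Our examples

**Example 1: just above the threshold.** Let $r\ge3$ and $4/27<c_1<c_2$. Set $\rho_{1,r-1}=\rho$ and all other correlations to zero. Take $a_i=2^{1-i}$ for $i\le r-2$, $a_{r-1}=\rho^2/c_1$ and $a_r=\rho^2/c_2$. Then $\kappa\rho^2=c_2$, index $r-1$ is eclipsed, and index $r$ is visible.

For the next example we need some notation. At a peak $v_*$ define

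$$b=f(v_*),\qquad S=T^*(v_*,v_*,\cdot,\cdot)\big|_{v_*^\perp}\succeq0,\qquad s=\|S\|.$$

**Definition 2.** A tensor is *unimodal* if its only peaks are $\pm v_*$ and $0<s<b/3$. It is *paired* if it is a sum of unimodal rank-two tensors $T_1^*,\dots,T_n^*$ on mutually orthogonal planes.

**Lemma 2.** *Under Assumption 1 with $V=\{1\}$, the tensor is unimodal and $s=(1+O(\rho))\sigma$.*

Thus unimodality holds on open sets of decompositions arbitrarily close to orthogonal ones.

**Example 2: a prescribed order.** Given a permutation $\pi$ of $[n]$, take $r=2n$ and

$$a_i=2^{1-i},\qquad a_{n+i}=4^{-n}2^{-i}\rho^2,\qquad \rho_{i,n+i}^2=2^{\,i-n-\pi(i)}\rho^2\qquad(i\in[n]),$$

with all other correlations zero. The weights do not depend on $\pi$, and $\chi_{n+i}\ge4$. Apply Lemma 2 to each rescaled pair. For small $\rho$ the tensor is paired, and the $i$-th pair has

$$s_i=(1+O(\rho))\,8^{-n}2^{-\pi(i)}\rho^4.\tag{5}$$

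## 5 Main theorems and proof sketch

**Theorem 1 (Exactly the visible components are fitted).** *Under Assumption 1 there is a constant $C$ with the following property. Let $0\le\lambda\le\rho^3$. Put $t^*=\infty$ if $\lambda\ge7\sigma$, which includes the case $V=[r]$, and $t^*=(1-C\rho)\ell/(6\sigma)$ otherwise. For every $m$, with probability at least $1-r\exp(-m\rho^{4r})$, for all small $\delta$,*

$$\Big\|T(t)-\sum_{i\in V:\ t>\ell/(2a_i)}a_iu_i^{\otimes4}\Big\|_F\le C\rho^3$$

*at every time $t\le t^*$ such that $|2a_it/\ell-1|\ge C\rho$ for all $i\in V$.*

**Corollary 1 (Sharp threshold).** *Let $\lambda=0$, let the weights be separated, and work on the event of Theorem 1.*

*(a) If $\kappa\rho^2\le4/27-\eta$, the flow passes within $O(\rho^3)$ of all the greedy iterates, in order.*

*(b) If an eclipsed component is larger than a visible one, then throughout $\ell/a_r\le t\le\ell/(7\sigma)$ the flow is at distance at least $a_r/2$ from every greedy iterate.*

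*(c) For every $c>4/27$, $r\ge3$ and all small $\rho$, case (b) occurs on a nonempty open set of decompositions with $\kappa\rho^2<c$.*

**Corollary 2 (Random components).** *Let the $u_i$ be independent and uniform on $\mathbb S^{d-1}$. Let $a_1=1$ and $a_i=c_i/d$, with fixed $4\ge c_2>\dots>c_r\ge3$, and let $m\ge d^{2r+1}$. As $d\to\infty$, the conclusion of Corollary 1(b) holds with probability at least $1-r\,(0.6)^{r-1}-o(1)$.*

The two modifications of Ge et al. do not remove the obstruction in this limit. The regularizer makes it permanent.

**Corollary 3 (The modified flow).** *Under Assumption 1, let $V=\{1\}$ and $7\sigma\le\lambda\le\rho^3$. At scheduled times, re-initialize all components whose norm is below a fixed multiple of $\delta$. Suppose the first such time is independent of $\delta$ and the second is at least $\ell$. Then for every $m$, almost surely, for all small $\delta$, we have $\|T(t)-T^*\|_F\ge(1-O(\rho))a_2$ at all times.*

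This is the schedule of their Algorithm 2 when its initial norm and its re-initialization threshold tend to zero at a fixed ratio.

The next two theorems do not require small coherence. Their constants may depend on everything except $\delta$ and $t$.

**Theorem 2 (Large components split).** *Let $T^*$ be unimodal and $m\ge2$. Almost surely there is $L$ such that, for all small $\delta$, all $\frac{\ell}{2b}\le t\le\frac{\ell}{6s}-L$ and all $j\ne k$,*

$$\|w_j\|=\Theta(1),\qquad \sin\angle(w_j,w_k)=\Theta(\delta^2e^{12st}),$$

$$\|T-bv_*^{\otimes4}\|_F=O(\delta^{-2}e^{-4bt}+\delta^2e^{12st}).$$

At the end of this interval all pairwise angles are bounded below independently of $\delta$. For $m\ge3$, the tensor is then bounded away from all tensors of rank two, since three pairwise non-parallel vectors have linearly independent squares. In contrast, the second epoch of GLRL stays at rank two.

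**Theorem 3 (All plateaus of a paired tensor).** *Let $T^*$ be paired, and let $v_i^*,b_i,s_i$ be the parameters of $T_i^*$. With probability $1-O(e^{-cm})$, where the constants depend only on $T^*$, every $\tau>0$ other than the numbers $1/(2b_i)$ and $1/(6s_i)$ satisfies*

$$\lim_{\delta\to0}T(\tau\ell)=\sum_{i:\ \frac1{2b_i}<\tau<\frac1{6s_i}}b_i(v_i^*)^{\otimes4}\ +\sum_{i:\ \tau>\frac1{6s_i}}T_i^*.$$

Together with (5) and Proposition 1, this gives the following.

**Corollary 4 (Any order).** *In Example 2 with $\rho$ small, on the event of Theorem 3, the flow fits the whole tensor, and $u_{n+i}$ is the $\pi(i)$-th small component to be fitted. Both greedy procedures fit it $i$-th.*

### 5.1 Local stability without a regularizer

By (F1), (F2) and Lemma 1, at some fixed time $t_0$ every component is inside a trap. Call the components in $B_i$ *cluster $i$*. Let $M_i$ be its total mass, $D_i$ its angular diameter, and $Q_i=M_iD_i$.

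**Lemma 3.** *In the setting of Theorem 1, after $t_0$ and as long as $\max_kQ_k\le\rho^9$, no component leaves its trap, and*

$$\dot M_i=4M_i\big(a_i-M_i+O(\rho^3)\big).\tag{6}$$

*The traps are also forward invariant under $\varphi_t$.*

Equation (6) gives the fitting times. The next lemma controls how long its hypothesis lasts.

**Lemma 4.** *Suppose every trap is occupied at $t_0$, and let $t_1=2K\ell/\rho^2$. Then $Q_i\le\delta^{2-O(\rho^2)}$ on $[t_0,t_1]$. After $t_1$, as long as $\max_kQ_k\le\rho^9$,*

$$\dot Q_i\le\big(12\sigma-2\lambda+O(\rho^5)\big)Q_i.$$

### 5.2 Analysis of the plateau

To prove that a cluster splits, we also need a lower bound on its spread. We allow a small force from other clusters, so that the same lemma applies to paired tensors.

**Lemma 5.** *Let $v_*$ be a peak with $0<s<b/3$. Let $J$ index the initial directions that $\varphi_t$ carries to $v_*$, after sign flips. Put*

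$$M=\sum_{j\in J}\mu_j,\qquad\gamma=4b-12s,\qquad q(t)=e^{-\gamma t}+\delta^2e^{12st}.$$

*Almost surely there is $L$ such that the following holds for small $\delta$. Suppose $L\le t\le\frac\ell{6s}-L$, and $\sum_{l\notin J}\mu_l|\langle v_l,v_*\rangle|^3\le\ell\delta^2$ throughout $[0,t]$. Then at time $t$, for distinct $j,k\in J$,*

$$\mu_j\asymp M\asymp(1+\delta^{-2}e^{-4bt})^{-1},\qquad R(v_j)=b-M+O(q^2+\ell\delta^2),$$

$$\|v_j-v_*\|=O(q),\qquad \|v_j-v_k\|\asymp q.$$

### 5.3 Analysis after the split

In a plane, describe directions by angles $\theta\in\mathbb R/\pi\mathbb Z$, and regard $R$ as a function of $\theta$.

**Lemma 6.** *Let $T^*$ be a rank-two tensor in a plane, with non-orthogonal components. Suppose at least three components, of bounded total mass, satisfy*

$$\dot\mu_j/\mu_j=4R(\theta_j)+O(\delta),\qquad\dot\theta_j=R'(\theta_j)+O(\delta).$$

*Suppose their initial masses and pairwise angles are bounded below independently of $\delta$. Then $\frac d{dt}\|R\|_F^2\le O(\delta)$. Moreover, for every $\zeta>0$ and all small $\delta$, the residual reaches $\|R\|_F\le\zeta$ within a time $C_\zeta$ independent of $\delta$.*

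Theorem 3 follows once we show that each cluster stays close to its own plane.

## 6 Conclusion

Near orthogonality, gradient flow from vanishing initialization follows deflation for $\kappa\rho^2<4/27$, and no larger constant works. Beyond the threshold a second mechanism appears. A visible component is fitted by growth, on the time scale $\ell/a_i$. An eclipsed one has to wait for a cluster to split, on a time scale that also depends on the correlations.

Our results take $\delta\to0$ at fixed width and dimension, which is the limit explored by the non-orthogonal experiments of Ge et al. They do not cover the high-dimensional regime of their theorem, where $\log(1/\delta)=o(d/\log d)$. We also determine the plateaus after the first split only for paired tensors. For general tensors that part of the trajectory remains open.

## References

- E. Boursier and N. Flammarion (2025). Early alignment in two-layer networks training is a two-edged sword. *JMLR* 26.
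- K. Fukumizu and S. Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
- R. Ge, Y. Ren, X. Wang and M. Zhou (2021). Understanding deflation process in over-parametrized tensor decomposition. arXiv:2106.06573.
- D. Kunin et al. (2025). Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Programming* 176.
- B. Li, M. Li, D. Wu and T. Wang (2026). Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.
- Z. Li, Y. Luo and K. Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*.
- Q. Liu, L. Wu and D. Wang (2019). Splitting steepest descent for growing neural architectures. *NeurIPS*.
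- S. Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- H. Maennel, O. Bousquet and S. Gelly (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- C. Mu, D. Hsu and D. Goldfarb (2015). Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. *SIAM J. Matrix Anal. Appl.* 36.
- N. Razin, A. Maman and N. Cohen (2021). Implicit regularization in tensor factorization. arXiv:2102.09972.
- Y. Ren, E. Nichani, D. Wu and J. D. Lee (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
- M. Sanjabi, S. Baharlouei, M. Razaviyayn and J. D. Lee (2019). When does non-orthogonal tensor decomposition have no spurious local minima? arXiv:1911.09815.
- V. Sharan and G. Valiant (2017). Orthogonalized ALS: a theoretically principled tensor decomposition algorithm for practical use. arXiv:1703.01804.
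- B. Şimşek, A. Bendjeddou and D. Hsu (2025). Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. arXiv:2411.08798.
- D. Yarotsky, E. Golikov and Y. Gusev (2026). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
- M. Zhou, W. Xu, S. S. Du and M. Fazel (2026). Learning orthogonal multi-index models beyond small initialization: incremental learning, competitive dynamics and symmetry. arXiv:2609.10879.

## Overview of the Appendix

Appendix A proves the results that use Assumption 1, and its constants depend only on $r,K,\eta$. Appendix B analyzes the plateau, and Appendix C treats paired tensors. In those two appendices constants may also depend on the tensor, the width and the initial directions.

## A Proofs for the threshold

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $v$ be a peak, and let $G$ be the Gram matrix of the $u_k$. The nonzero eigenvalues of $H$ are those of $\operatorname{diag}(\beta)^{1/2}G\operatorname{diag}(\beta)^{1/2}$. This matrix lies between $(1-r\rho)\operatorname{diag}(\beta)$ and $(1+r\rho)\operatorname{diag}(\beta)$. So by (4), one index $i$ has $\beta_i=1+O(\rho)$, and $\beta_k\le\frac13+O(\rho)$ for all $k\ne i$.

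Taking the inner product of $Hv=v$ with $u_k$ gives

$$(1-\beta_k)x_k=\sum_{l\ne k}\rho_{kl}\beta_lx_l.$$

Hence $x_k=O(\rho)$ for $k\ne i$. Since $\sum_k\beta_kx_k^2=1$, after a sign flip we have $x_i=1+O(\rho)$ and $f(v)=a_i(1+O(\rho))$. Substituting back gives $(1-\beta_k)x_k=\rho_{ik}+O(\rho^2)$, so $|x_k|<2\rho$.

Square this relation and multiply by $a_k/f(v)=O(\rho^{-2})$. We obtain

$$g(\beta_k)=a_k\rho_{ik}^2/a_i+O(\rho).$$

Thus $\chi_i\le4/27+O(\rho)$, and Assumption 1 forces $i\in V$.

It follows that $g(\beta_k)\le4/27-\eta+O(\rho)$. The function $g$ is at least $g(\beta_0)$ on $[\beta_0,\frac13+O(\rho)]$ and is 1-Lipschitz on $[0,1]$. Therefore $\beta_k\le\beta_0-\eta/3$, which gives $a_kx_k^2/a_i<\beta_0$. We have shown $|x_k|<p_{ik}$.

Finally, $\nabla f(v)=0$ gives $a_ix_i^3\sin\angle(v,u_i)\le\sum_{k\ne i}|x_k|^3\le8r\rho^3$. So the angular constraint is strict too. ∎

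*Proof of Lemma 2.* Up to sign, all peaks lie in a cap of radius $O(\rho^3)$ around $u_1$. There $\nabla^2f=-4I+O(\rho^2)$, so the cap contains only one peak. At that peak, (3) gives

$$S[z,z]=\sum_{h\ge2}a_h\rho_{1h}^2\langle u_h,z\rangle^2+O(\rho^6).$$

The bound $\|G\|\le1+r\rho$ gives $s\le(1+O(\rho))\sigma$. Taking $z$ proportional to $P_{v_*}u_h$, for the $h$ that attains $\sigma$, gives the matching lower bound. Since $b\ge1$, we have $0<s<b/3$. ∎

### A.2 Estimates for the residual

Write $\tilde a_k=a_k-M_k$, with $M_k=0$ for an empty cluster.

**Lemma A.1.** *Suppose the components are divided into clusters indexed by $[r]$, with $M_k\le2a_k$. Suppose cluster $k$ lies within angle $\epsilon/a_k$ of $u_k$, where $\epsilon=O(\rho^3)$. Let $v$ be a member of cluster $i$, or lie on the arc between two members, and let $z\perp v$ be a unit vector. Then*

$$R(v)=\tilde a_i+O(\rho^4),\tag{7}$$

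$$\tfrac14\nabla R(v)=P_v\Big(a_ix_i^3u_i+\sum_{k\ne i}\tilde a_kx_k^3u_k\Big)+O(\rho^5+Q_i),\tag{8}$$

$$R(v,v,z,z)\le\sum_{k\ne i}\tilde a_kx_k^2\langle u_k,z\rangle^2+O(\rho\epsilon).\tag{9}$$

*Proof.* All the angles $\epsilon/a_k$ are $O(\rho)$. So for $k\ne i$ and $l$ in cluster $k$, both $x_k$ and $\langle v_l,v\rangle$ are $O(\rho)$.

Replace each such $v_l$ by $u_k$. Since $\sum_l\mu_l\|v_l-u_k\|\le2\epsilon$, this changes $R(v^{\otimes3},I)$ by $O(\rho^2\epsilon)$ and $R(v,v,z,z)$ by $O(\rho\epsilon)$. The part of $R$ indexed by $k$ becomes $\tilde a_ku_k^{\otimes4}$, whose value at $v$ is $O(\rho^4)$.

The point $v$ and all of cluster $i$ are within angle $\epsilon/a_i$ of $u_i$. So the part of $R(v)$ indexed by $i$ is $\tilde a_i+O(\epsilon^2/a_i)$, and $a_ix_i^2\langle u_i,z\rangle^2\le\epsilon^2/a_i$. Here $\epsilon^2/a_i=O(\rho\epsilon)$. Lastly, cluster $i$ contributes $O(M_iD_i)$ to $\nabla R(v)$, and a nonpositive amount to $R(v,v,z,z)$. ∎

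By (8), the angle $\psi$ between $u_i$ and a member of cluster $i$ satisfies

$$\dot\psi\le-3a_i\psi+4\sum_{k\ne i}|\tilde a_k||x_k|^3+O(\rho^5+Q_i).\tag{10}$$

### A.3 Proof of Lemma 3

While the trap constraints and the bounds $M_k\le2a_k$ hold, Lemma A.1 applies with $\epsilon=20r\rho^3$. We check that the velocity points strictly inward whenever one of these constraints is tight.

*Masses.* Equations (2) and (7) give (6). So $M_i$ decreases when it equals $2a_i$.

*Angles.* At $\psi=20r\rho^3/a_i$, equation (10) gives $\dot\psi\le-60r\rho^3+32r\rho^3+O(\rho^5)<0$.

*Correlations.* We first claim that, for a constant $c>0$,

$$p_{ik}\big(1-a_kp_{ik}^2/a_i\big)\ge|\rho_{ik}|+c\rho.\tag{11}$$

If $p_{ik}=2\rho$, the left side is at least $4\rho/3$. Otherwise it equals $\sqrt{(4/27-\eta/2)a_i/a_k}$, while $|\rho_{ik}|\le\sqrt{(4/27-\eta)a_i/a_k}$. Since $a_i/a_k\ge\rho^2/K$, the claim follows.

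Now take the inner product of (8) with $u_k$. Using $\rho^4=O(a_i\rho^2)$, we get

$$\dot x_k/4=a_i(\rho_{ik}-x_k)+\tilde a_kx_k^3+O(a_i\rho^2).$$

Since $\tilde a_k\le a_k$, inequality (11) shows that $|x_k|$ decreases when it equals $p_{ik}$.

The same calculations with all masses zero prove invariance under $\varphi_t$. ∎

### A.4 Proof of Lemma 4

Work up to the first time that $\max_kQ_k=\rho^9$. For $i\in V$ we have $M_i(t_0)=\delta^{2+o(1)}$. Compare (6) with the logistic equations of capacity $a_i\pm O(\rho^3)=a_i(1\pm O(\rho))$. For small $\delta$ this gives

$$M_i\le\rho^3\ \text{ if }t\le\frac{(1-C\rho)\ell}{2a_i},\qquad \tilde a_i=O(\rho^3)\ \text{ if }t\ge\frac{(1+C\rho)\ell}{2a_i}.\tag{12}$$

The derivative of the angle between two components is the integral of $\nabla^2R$ along the arc joining them. Let $\bar R_i$ be the mass-weighted mean of $R(v_j)$ over cluster $i$. By (1) and (2),

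$$\dot Q_i\le\Big(\max_{v,z}\big[12R(v,v,z,z)+4\bar R_i-4R(v)\big]-2\lambda\Big)Q_i,\tag{13}$$

where $v,z$ range as in Lemma A.1.

*Before $t_1$.* By (3), (7) and (9), the rate in (13) is at most $O(\rho^2)\sum_{k\in V}|\tilde a_k|+O(\rho^4)$. For visible $k$, we have $|\tilde a_k|\le a_k$ until time $\ell/a_k$, and $\tilde a_k=O(\rho^3)$ afterwards. So the rate integrates to $O(\rho^2\ell)$ over $[t_0,t_1]$. This proves the first assertion, and shows that the stopping time exceeds $t_1$.

*After $t_1$.* From time $t_1/2$ on, every $\tilde a_k$ is $O(\rho^2)$. Then (10) gives $\dot\psi\le-3a_i\psi+O(\rho^5)$. So from time $t_1$ on, Lemma A.1 holds with $\epsilon=O(\rho^5)$, and $x_k=\rho_{ik}+O(\rho^3)$. Now (9) and (12) yield

$$R(v,v,z,z)\le\sum_{h\notin V}a_h\rho_{ih}^2\langle u_h,z\rangle^2+O(\rho^5)\le\sigma+O(\rho^5).$$

Also $\bar R_i-R(v)=O(D_i)=O(\rho^9/a_i)=O(\rho^7)$. Substituting in (13) completes the proof. ∎

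### A.5 Proof of Theorem 1

*Every trap is occupied.* Let $\Pi$ be the projection onto the span of the $u_i$. Under $\varphi_t$, the vector $\Pi v/\|\Pi v\|$ follows the same flow at speed $\|\Pi v\|^2$. It is initially uniform on a copy of $\mathbb S^{r-1}$, which is covered by $O(\rho^{-3r})$ caps of radius $\rho^3$. So it starts within angle $\rho^3$ of $u_i$ with probability at least $\rho^{4r}$.

For $i\in V$, that cap lies in $B_i$ by (11). The trap is invariant and peaks lie in the span, so in this case $\varphi_t(v)$ converges to a point of $B_i$. A union bound shows that all traps are occupied with the stated probability.

*The trajectory.* Before $t_0$ we have $T=o(1)$. Afterwards, while Lemma 3 applies,

$$\Big\|T-\sum_{i\in V}M_iu_i^{\otimes4}\Big\|_F=O(\rho^3),\tag{14}$$

and (12) gives the claimed estimate.

Suppose $V\ne[r]$, so that $\sigma=\Theta(\rho^4)$. By Lemma 4, no $Q_i$ reaches $\rho^9$ before time

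$$\frac{(2-O(\rho^2))\ell}{12\sigma+O(\rho^5)}\ge(1-C\rho)\frac{\ell}{6\sigma}.$$

If $\lambda\ge7\sigma$, then $\dot Q_i\le-\sigma Q_i$ after $t_1$, so this never happens.

Suppose instead that $V=[r]$. At time $t_1$ we have $2\mathcal L\le\lambda\sum_ia_i+O(\rho^6)$. At all times $\sum_j\mu_j\ge\langle T,\Pi\otimes\Pi\rangle\ge\sum_ia_i-r\|R\|_F$. Since $\mathcal L$ decreases, $\|R\|_F^2\le r\lambda\|R\|_F+O(\rho^6)$ after $t_1$. Thus $\|R\|_F=O(\rho^3)$ from then on. ∎

### A.6 Proof of Proposition 1

We show by induction that after step $k$, the components satisfy $a_i\angle(v_i,u_i)=O(\rho^3)$ and $\mu_i=a_i+O(\rho^3)$ for $i\le k$. This hypothesis gives $R=\sum_{i>k}a_iu_i^{\otimes4}+O(\rho^3)$.

Let $v$ maximize $R$, with its sign chosen so that $x_{k+1}\ge0$. Write $a=a_{k+1}$ and $\psi=\angle(v,u_{k+1})$. Since $\sum_ix_i^2\le1+r\rho$ and the weights are separated,

$$a(1-O(\rho))\le R(u_{k+1})\le R(v)\le a\big(1-\eta\sin^2\psi+O(\rho)\big).$$

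So $\psi=O(\sqrt\rho)$. Stationarity gives $a\cos^3\psi\sin\psi\le ra(\rho+\psi)^3+O(\rho^3)$, and hence $a\psi=O(\rho^3)$. Then $R(v)=a+O(\rho^3)$. This completes the step for deflation.

For GLRL, treat each component as its own cluster, so that $Q_i=0$. Choose a large constant $C_1$ such that initially $\angle(v_i,u_i)<C_1\rho^3/a_i$ for all $i\le k+1$. While these bounds hold, (7) keeps the old masses at $a_i+O(\rho^3)$ and drives the new mass to $a+O(\rho^3)$.

In particular $|\tilde a_l|\le a_i$ for all $l$ and all $i\le k+1$. So (10) gives

$$\dot\psi\le-3a_i\psi+4ra_i(\rho+\psi)^3+O(\rho^5).$$

This is negative at $\psi=C_1\rho^3/a_i$, so the angular bounds persist. ∎

### A.7 Proofs of Corollaries 1–3

*Corollary 1.* In case (a), $\chi_i\le\kappa\rho^2$ for all $i$, so Assumption 1 holds with $K=1$ and $V=[r]$. Separation makes the excluded time windows of Theorem 1 disjoint. Now apply Proposition 1.

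In case (b), the flow is within $O(\rho^3)$ of $\sum_{i\in V}a_iu_i^{\otimes4}$ on the stated interval, and $V$ is not an initial segment of $[r]$. Given a greedy iterate, some index $i$ appears in exactly one of the two sums. Evaluating their difference at $u_i$ gives a distance of at least $a_i-O(\rho^3)$.

Part (c) follows from Example 1 with $c_2<c$, since its strict inequalities survive small perturbations.

*Corollary 2.* The variables $\sqrt d\,\rho_{1i}$, for $i\ge2$, converge jointly to independent standard Gaussians $Z_i$. Thus $\chi_1\to0$ in probability, and $(\chi_i)_{i\ge2}\to(Z_i^2/c_i)_{i\ge2}$ in law.

Take $\rho=A/\sqrt d$ and $K=A^2/c_r$. By choosing $A$ large and $\eta$ small, we make the limiting probability of Assumption 1 arbitrarily close to one. Also $m\rho^{4r}\to\infty$.

For $c_i\in[3,4]$, the probability that $Z_i^2>4c_i/27$ lies in $[0.4,0.6]$. So $V$ equals any given one of the $r$ nonempty initial segments with limiting probability at most $(0.6)^{r-1}$. In all other cases Corollary 1(b) applies.

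*Corollary 3.* Apply (F1) and (F2) to the original components and to the fresh samples at the first re-initialization. At a later fixed time $t_0$, all components are in $B_1$, with masses $\delta^{2+o(1)}$.

Consider the flow from $t_0$ without further re-initialization. As in Section A.5, (14) holds at all later times. Hence $\|R\|_F\ge R(u_2)\ge a_2-O(\rho^3)$.

We have $\frac d{dt}\log(\mu_j/M_1)=4R(v_j)-4\bar R_1$. This is $O(\rho^4)$ before $t_1$. Afterwards it is $O(Q_1)$, whose integral is $o(1)$ by exponential decay. Since $M_1\ge1/2$ for $t\ge\ell$, every mass is then at least $\delta^{O(\rho^2)}$. So no later re-initialization changes any component. ∎

## B Proofs for the plateau

### B.1 Proof of Lemma 5

Use the coordinate $\xi=P_{v_*}v$ near $v_*$, and let $z$ be a top unit eigenvector of $S$.

**The early dynamics separates the components.** The power dynamics has the analytic form $\dot\xi=(12S-4b)\xi+O(\|\xi\|^2)$. Solutions starting in a small complex ball satisfy $\|\xi(t)\|\le2\|\xi(0)\|e^{-\gamma t}$. As in Koenigs' linearization, $e^{\gamma t}\langle\xi(t),z\rangle$ therefore converges uniformly to a holomorphic function

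$$A=\langle\xi(0),z\rangle+O(\|\xi(0)\|^2).$$

This function is nonconstant, so its real level sets are null. The identity $A\circ\varphi_t=e^{-\gamma t}A$ extends $A$, with null level sets, to the whole basin of $v_*$. Hence the numbers $A_j=A(v_j(0))$, for $j\in J$, are almost surely distinct.

**Linearization.** Let $X=\max_{j\in J}\|\xi_j\|$, $\bar\xi=\sum_{j\in J}\mu_j\xi_j/M$ and $E=X^2+\ell\delta^2$. By hypothesis, the components outside $J$ contribute $O(X^3+\ell\delta^2)$ to $R(v_j^{\otimes3},I)$. Expanding (2) gives

$$R(v_j)=b-M+O(E),\qquad \dot\xi_j=(12S-4b)\xi_j+4M(\xi_j-\bar\xi)+O(E).$$

Consequently

$$\dot{\bar\xi}=(12S-4b)\bar\xi+O(E),\qquad \frac d{dt}\big[M(\xi_j-\xi_k)\big]=12S\big[M(\xi_j-\xi_k)\big]+O(ME).\tag{15}$$

**Upper bounds.** Fix a large $t_0$ after which the power trajectories satisfy $\|\xi_j\|\le\frac12e^{-3\gamma t/4}$. Work on $[t_0,\frac\ell{6s}-L]$, as long as $X\le q^{3/4}$. The constants below do not depend on the large number $L\ge t_0$.

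We have $E\le q\omega$, where $\omega=q^{1/2}+\ell\delta^2/q$. The second term of $\omega$ is at most $\ell\min(\delta^2e^{\gamma t},e^{-12st})$, whose integral is $o(1)$. Therefore $\int\omega=O(1)$ and $\int E=O(1)$.

It follows that $\mu_j\asymp M$. The function $y=1/M$ satisfies

$$\dot y=4-(4b+O(E))y,\tag{16}$$

so $y\asymp1+\delta^{-2}e^{-4bt}$. Equivalently, $Mq\asymp\delta^2e^{12st}$.

Put $Z=\delta^{-2}e^{-12st}M(\xi_j-\xi_k)$. By (15),

$$\dot Z=12(S-s)Z+O(\omega).\tag{17}$$

Since $S-s\preceq0$, we get $Z=O(1)$, which means $\|\xi_j-\xi_k\|=O(q)$. Since $e^{\gamma t}q(t)$ is increasing, variation of constants in (15) also gives $\|\bar\xi\|=O(q)$. Thus $X\le C_1q$ for a constant $C_1$.

Choose $L$ so that $C_1q<q^{3/4}$ on $[L,\frac\ell{6s}-L]$. On $[t_0,L]$, the inequality $X<q^{3/4}$ holds by (F2). So the condition $X\le q^{3/4}$ never becomes tight, and all the upper bounds hold.

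**Lower bound.** At time $L$,

$$\langle Z,z\rangle=\big(\delta^{-2}e^{-4bL}M\big)\cdot e^{\gamma L}\langle\xi_j-\xi_k,z\rangle.$$

For small $\delta$, the first factor is bounded below independently of $L$. The second tends to $A_j-A_k\ne0$ as first $\delta\to0$ and then $L\to\infty$.

By (17), the total change of $\langle Z,z\rangle$ on $[L,\frac\ell{6s}-L]$ is $O(e^{-\gamma L/2}+e^{-6sL})+o(1)$. For large $L$, therefore, $\|Z\|$ stays bounded below. This gives $\|v_j-v_k\|\asymp q$. ∎

### B.2 Proof of Theorem 2

By (F1), almost surely $J=[m]$, so the hypothesis of Lemma 5 is automatic. For $t\ge\ell/(2b)$ we have $M\asymp1$ and $q\asymp\delta^2e^{12st}$. This gives the norms and the angles.

On this interval $E=O(q)$, and (16) becomes $\frac d{dt}(y-1/b)=-4b(y-1/b)+O(q)$. Hence

$$|M-b|=O(\delta^{-2}e^{-4bt}+q).\tag{18}$$

Together with $\|v_j-v_*\|=O(q)$, this gives the estimate on $T$. ∎

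## C Proofs for paired tensors

### C.1 Proof of Lemma 6

Define

$$\mathcal D=\sum_j\mu_j\big(4R(\theta_j)^2+R'(\theta_j)^2\big),\qquad \mathcal A=\sum_jR(\theta_j),$$

$$\mathcal B=\sum_{j<k}\big(R'(\theta_j)-R'(\theta_k)\big)\cot(\theta_j-\theta_k).$$

When $\theta_j=\theta_k$, the corresponding term of $\mathcal B$ means $R''(\theta_j)$. All three functions are then continuous on the compact set of configurations of bounded mass, with zero masses allowed. Differentiation gives $\frac d{dt}\frac12\|R\|_F^2=-\mathcal D+O(\delta)$, which proves the first assertion.

**Claim.** *If $\mathcal D=0$ and $R\ne0$, then $R\ge0$, it has at most two zeros, and $R''>0$ at each zero.*

Every direction carrying positive mass is a double zero of the binary quartic $R$. So there are at most two such directions.

- If there is none, then $R=T^*>0$.
- If there is one, take it as the first coordinate axis. Then $R=y^2(6m_2x^2+4m_3xy+m_4y^2)$, where $m_p=\sum_ka_ku_{k,1}^{4-p}u_{k,2}^p$. The two ground truth directions are neither parallel nor orthogonal, so $m_2,m_4>0$. Cauchy–Schwarz gives $m_3^2\le m_2m_4$, so the quadratic factor is positive definite.
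- If there are two, then $R=c\Lambda^2$, where the quadratic form $\Lambda$ has a simple zero at each. Since $\langle R,T\rangle=0$, we have $0<\|R\|_F^2=\langle R,T^*\rangle=c\sum_ka_k\Lambda(u_k)^2$. So $c>0$.

This proves the claim.

Consider the compact set where $\|R\|_F\ge\zeta$ and $\mathcal D=0$. There $\mathcal A\ge0$. If $\mathcal A=0$, every $\theta_j$ is a zero of $R$. Pairs at different zeros contribute nothing to $\mathcal B$, and pairs at the same zero contribute a positive amount. With at least three components, some pair shares a zero, so $\mathcal B>0$.

By compactness, $\alpha\mathcal A+\mathcal B>0$ on this set for some $\alpha>0$. By compactness again, there are $\alpha',c>0$ such that

$$\alpha'\mathcal D+\alpha\mathcal A+\mathcal B\ge2c\qquad\text{whenever }\|R\|_F\ge\zeta.$$

Now define the potential

$$\Phi=-\frac{\alpha'}2\|R\|_F^2+\frac\alpha4\sum_j\log\mu_j+\sum_{j<k}\log|\sin(\theta_j-\theta_k)|.$$

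Each term is bounded above, and $\Phi(0)$ is bounded below. While $\Phi\ge\Phi(0)-1$, all the sines are bounded below, so $\dot\Phi=\alpha'\mathcal D+\alpha\mathcal A+\mathcal B+O(\delta)$. Therefore $\dot\Phi\ge c$ until $\|R\|_F$ reaches $\zeta$, and this must happen within a bounded time. ∎

### C.2 Proof of Theorem 3

**Clusters.** Let $\Pi_i$ be the projection onto the $i$-th plane. At a peak $v$, the matrix $H$ commutes with every $\Pi_i$, and by (4) its eigenvalue 1 is simple. So $v$ lies in a single plane. There $f$ agrees with $T_i^*$ to third order. Hence the peaks of $T^*$ are exactly the $\pm v_i^*$, with parameters $b_i,s_i$.

Let $J_i$ index the components attracted to $\pm v_i^*$. Each basin has positive measure, so with probability $1-O(e^{-cm})$ every $J_i$ has at least three members. Assume this. Take one $L$ for which Lemma 5 holds for all $i$, and put $t_i=\ell/(6s_i)-L$. Define

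$$y_j=(I-\Pi_i)v_j\ \ (j\in J_i),\qquad Y_i=\max_{j\in J_i}\|y_j\|,\qquad\Gamma=\sum_{j=1}^m\mu_j\|y_j\|^3.$$

Fix $\tau$. Work up to time $\tau\ell$, stopping earlier if $\Gamma$ reaches $\ell\delta^2$, or if $Y_i\ge\delta$ at some time $t\ge t_i$. We will show that neither happens. By (F2), $\Gamma=O(\delta^2)$ on $[0,L]$. For $l\notin J_i$ we have $|\langle v_l,v_i^*\rangle|\le\|y_l\|$, so the hypothesis of Lemma 5 holds for every cluster.

**Motion out of the plane.** Fix $i$, and put $M=\sum_{J_i}\mu_j$ and $N=\sum_{J_i}\mu_j\|y_j\|^2$. From (2),

$$\dot N=\sum_{j\in J_i}\mu_j\big[8R(v_j,v_j,v_j,y_j)-4R(v_j)\|y_j\|^2\big].$$

Consider the first term. The tensor $T_i^*$ contributes zero to it. The cluster itself contributes

$$-8\Big\|\sum_{j\in J_i}\mu_jv_j^{\otimes3}\otimes y_j\Big\|_F^2\le0.$$

This is the sign argument behind the average bound of Ge et al. For $l\notin J_i$ we have $|\langle v_l,v_j\rangle|\le\|y_l\|+\|y_j\|$. So the other clusters and the other $T_k^*$ contribute $O(\Gamma+\|y_j\|^3)$ to $R(v_j^{\otimes3},I)$. By Cauchy–Schwarz,

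$$\dot N\le\Big(-4\min_{j\in J_i}R(v_j)+O(Y_i^2)\Big)N+O(\ell\delta^2)\sqrt{MN}.\tag{19}$$

**Before the split.** On $[L,t_i]$, Lemma 5 gives $Y_i=O(q)$ and $4R(v_j)=\dot M/M+O(q^2+\ell\delta^2)$. So (19) becomes

$$\frac d{dt}\sqrt{MN}\le O(q^2+\ell\delta^2)\sqrt{MN}+O(\ell\delta^2)M.$$

The first coefficient has bounded integral, $M$ is increasing up to a constant factor, and the interval has length $O(\ell)$. Hence $\sqrt{MN}=O(\delta^2+\ell^2\delta^2M)$. Since $\mu_j\asymp M$,

$$Y_i=O(\delta^2/M+\ell^2\delta^2).$$

As $M=\Omega(\delta^2)$, this cluster contributes $O(\delta^2)$ to $\Gamma$. At time $t_i$ we have $Y_i=O(\ell^2\delta^2)$, and the masses and pairwise angles in $J_i$ are bounded below.

**After the split.** Now $Y_i\le\delta$, so the cluster contributes $O(\delta^3)$ to $\Gamma$. Project its directions onto its plane and normalize them, keeping the masses. Let $\hat R$ be the residual of these projected components with respect to $T_i^*$. They satisfy the equations of Lemma 6 with residual $\hat R$, and at time $t_i$ they satisfy its initial conditions.

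For every $\zeta>0$ and all small $\delta$, we therefore have $\|\hat R\|_F\le2\zeta$ from time $t_i+C_\zeta$ until we stop. Here we used that $\|\hat R\|_F^2$ can increase by only $O(\delta\ell)$.

Since $\zeta$ is arbitrary, $\int\max_{j\in J_i}|R(v_j)|\,dt=o(\ell)$ over the period after $t_i$. Then (2) gives $\mu_j\ge\delta^{o(1)}$, and (19) gives $\sqrt N\le\delta^{2-o(1)}$. So $Y_i\le\delta^{2-o(1)}$.

**The limit.** We have shown that $\Gamma=O(\delta^2)$ throughout, and that $Y_i=o(\delta)$ from $t_i$ on. So we do not stop before time $\tau\ell$. At that time, the tensor formed by cluster $i$ has one of three limits:

- If $\tau<1/(2b_i)$, it tends to $0$, by Lemma 5.
- If $1/(2b_i)<\tau<1/(6s_i)$, it tends to $b_i(v_i^*)^{\otimes4}$, by Lemma 5 and the calculation giving (18).
- If $\tau>1/(6s_i)$, it tends to $T_i^*$, because $\hat R\to0$.

Summing over $i$ proves the theorem. ∎
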